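# A short proof of exact adaptive pointwise risk bounds for multidimensional ergodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Strauch's upper and lower bounds for adaptive pointwise estimation of the product of drift and invariant density of an ergodic diffusion. The upper bound is obtained for the original estimator, with the original constant and under weaker assumptions. It needs no chaining, heat kernel estimate or reversibility. The two published bounds refer to different classes of drifts, and we exhibit a class on which they match in every dimension. For Kolmogorov diffusions in dimension $d\ge2$ the published constant can be improved, and we determine the exact constant for the vector risk.

**Keywords** Ergodic diffusion · Sharp adaptivity · Pointwise risk · Lepski's method · Spectral gap

**Mathematics Subject Classification** 62M05 · 62G07 · 62G20

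## 1 Introduction and motivation

Suppose that a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad 0\le t\le T,\tag{1.1}$$

is observed continuously. Here $W$ is a $d$-dimensional Brownian motion, $\sigma$ is a known invertible matrix, and $a=\sigma\sigma^\top$. Smoothing the increments of $X$ near a point $x_0$ estimates $(b\rho_b)(x_0)$, where $\rho_b$ is the invariant density. Strauch [14] studied this problem when the Sobolev smoothness and radius are unknown. Her main result, Theorem 2 of [14], bounds the risk of an adaptive estimator with an explicit constant. Her Theorem 1 is a lower bound with the same constant.

The estimator combines Lepski's selection rule [11], the kernels of Tsybakov [15] and Klemelä and Tsybakov [8, 9], and a pilot density estimator as in Butucea [4]. Its analysis in [14] uses a Bernstein inequality, the variance bounds of Dalalyan and Reiß [5], bracketing entropy, and a series of lemmas adapted from [4, 8, 9]. We know of no other route to the result. Later work such as [1] concerns rates of convergence.

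We prove both theorems. Three observations shorten the proof of the upper bound.

1. The Fourier transforms of the kernels are, up to a negligible error, ordered by the smoothness index. One bias bound therefore serves for all relevant indices, and the analysis of the selection rule has only two cases.
2. The kernel with estimated bandwidth is a geometric series in deterministic kernels. Finitely many terms suffice, so empirical process theory is not needed.
3. A spectral gap and linear growth of the drift give all the required concentration, by two applications of Gronwall's lemma.

Several ingredients are borrowed. The oracle index comes from [8, 9], and balancing the probability of undershooting against its cost goes back to [11, 15]. Ordering is a familiar tool for linear smoothers [10]. Lemma 1 belongs to the family of inequalities of Lezaud [12] and Wu [16]; see [7, 17] for recent proofs of related results. Treating short and long time lags separately follows [5], see also [6]. The two-point argument is that of [3, 11, 15].

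The sharpness claim of [14] needs a correction. Its lower bound is stated on a class without uniform mixing, and we show that it holds there because no estimator is uniformly consistent. Under uniform mixing, the constant is exact if $d=1$ or if non-reversible drifts are admitted. For Kolmogorov diffusions with $d\ge2$ it is not exact. Theorem 3 of [14] thus fails in these dimensions, and we prove a replacement.

**Outline of the paper** Section 2 defines the classes. Sections 3 and 4 state the lower and upper bounds, Sect. 5 treats Kolmogorov diffusions, and Sect. 6 compares the results. Appendix A contains the tools and Appendix B the proofs. The proof of Theorem 2 consists of Appendices A and B.2.

**General definitions and notation** Put $\ell=\log T$ and $d\nu=(2\pi)^{-d}d\lambda$. Let $\phi_f(\lambda)=\int f(x)e^{i\lambda^\top x}dx$, and set

$$[f]_\beta^2=\int|\lambda|^{2\beta}|\phi_f|^2d\nu,\qquad \mathcal S(\beta,L)=\{f\in L^2(\mathbb R^d):[f]_\beta\le L\}.$$

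For $\beta>d/2$ such functions are identified with their continuous versions. We write $\mu$ for the invariant law, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $P_t$ for the transition semigroup.

Throughout, $T$ is large. We write $A\preceq B$ if $A\le\ell^CB$, and $A\approx B$ if $A\preceq B\preceq A$. As usual, $A\sim B$ means $A/B\to1$. An event has *overwhelming probability* if its complement has probability $O(T^{-p})$ for every $p$. In the proofs of upper bounds, all constants and limits are uniform in the drift, the radius and the smoothness indices.

## 2 Preliminaries

Fix $x_0\in\mathbb R^d$, a coordinate $j$, and numbers $\beta_*>d/2$, $0<L_*<L^*$, $L'>0$ and $\delta\in(0,1)$. Let

$$\beta_T=(\log\log T)^\delta,\qquad\mathcal B_T=[\beta_*,\beta_T]\times[L_*,L^*],$$

and let $\rho_T^*\to0$ satisfy $\liminf\rho_T^*\log T>0$. The conditions imposed in [14] are the following.

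- (P₀) Equation (1.1) has an ergodic strong solution with invariant density $\rho_b$.
- (P₀′) $2b\rho_b=a\nabla\rho_b$.
- (P₁) $\limsup_{|x|\to\infty}|x|^{-2}\langle b(x),x\rangle=-c_1$.
- (P₂) $|b(x)|\le c_2(1+|x|)$ for all $x$.

Here $0<c_1\le c_2$, since (P₁) and (P₂) are incompatible if $c_1>c_2$. Condition (P₀′) expresses reversibility. The spectral gap inequality with constant $c_P$ is

$$\|P_tF-\mu(F)\|_\mu\le e^{-t/c_P}\|F\|_\mu,\qquad F\in L^2(\mu),\ t\ge0.\tag{SG}$$

We use three classes of drifts.

- $\mathcal F_T(\beta,L)$ consists of all $b$ satisfying the four conditions (P₀)–(P₂) and
$$\rho_b\in\mathcal S(\beta+1,L'),\qquad b^k\rho_b\in\mathcal S(\beta,L)\ \ (1\le k\le d),\qquad\rho_b(x_0)\ge\rho_T^*.$$
- $\mathcal K_T(\beta,L)$ consists of those $b\in\mathcal F_T(\beta,L)$ which satisfy (SG) with $c_P=\ell$.
- $\mathcal M_T(\beta,L)$ is defined like $\mathcal K_T(\beta,L)$, with (P₀′) replaced by $\|b\rho_b\|_2\le\ell$.

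Use $|\phi_{\rho_b}|\le1$ on the unit ball, and the Sobolev condition with Cauchy–Schwarz outside it. On all three classes this gives

$$\|\rho_b\|_\infty+\|\nabla\rho_b\|_\infty+\|\nabla\rho_b\|_2\le C.\tag{2.1}$$

In particular, $\mathcal K_T(\beta,L)\subset\mathcal M_T(\beta,L)$.

**Remark 1** Theorem 1 of [14] concerns $\mathcal F_T$. Theorem 2 of [14] concerns the subclass on which (SG), a Bernstein inequality and a transition density bound hold. We read the constants in these assumptions as fixed over the class, which is how the proof there uses them. Theorem 1(a) below shows that some such uniformity is indispensable. This subclass lies in $\mathcal K_T$, and hence in $\mathcal M_T$.

## 3 Lower bound for pointwise estimation

For $\beta>d/2$ let

$$\kappa(\beta)=\frac12-\frac d{4\beta},\qquad\mathbb I_\beta^2=\int\frac{|\lambda|^{2\beta}\,d\nu}{(1+|\lambda|^{2\beta})^2},\qquad\tau_\beta=\frac{d^2a_{jj}\rho_b(x_0)}{\beta(2\beta-d)}\,\frac\ell T.\tag{3.1}$$

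The normalising factor, denoted by $\psi_{T,\beta}C_j(\beta,L;\rho_b,\sigma)$ in [14], is

$$\psi(\beta,L;b)=\frac{2\beta}d\,\mathbb I_\beta\,L^{d/(2\beta)}\,\tau_\beta^{\kappa(\beta)}.$$

For $\mathcal C\in\{\mathcal F,\mathcal K,\mathcal M\}$ define

$$R_T^{\mathcal C}(\hat g;\beta,L)=\sup_{b\in\mathcal C_T(\beta,L)}\frac{\mathbf E_b|\hat g-(b^j\rho_b)(x_0)|^2}{\psi^2(\beta,L;b)},\qquad R_T^{\mathcal C}=\inf_{\hat g}\sup_{(\beta,L)\in\mathcal B_T}R_T^{\mathcal C}(\hat g;\beta,L),$$

where the infimum extends over all estimators.

**Theorem 1**

(a) *$\liminf_{T\to\infty}R_T^{\mathcal F}\ge1$. In fact, $R_T^{\mathcal F}\to\infty$.*

(b) *$\liminf_{T\to\infty}R_T^{\mathcal M}\ge1$. If $d=1$, the same holds for $R_T^{\mathcal K}$.*

Part (a) contains Theorem 1 of [14]. Part (b) is the statement that matches the upper bound. Its proof needs different hypotheses from those in [14]. Formula (8.1) there prescribes a nonzero, compactly supported gradient with only one nonzero component, and no such gradient exists for $d\ge2$.

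## 4 Construction of sharp adaptive estimators

We recall the estimator of [14], written in terms of Fourier multipliers.

**The preliminary density estimator** Let $Q$ be a bounded probability density with a finite first moment. Let $T^{-1/2}\le h_T^d\le CT^{-\alpha_0}$ for some $\alpha_0>0$, as is implied by (4.6) of [14]. Put

$$\hat\rho=\max\Big\{\rho_T^*,\ \frac1{Th_T^d}\int_0^TQ\Big(\frac{X_t-x_0}{h_T}\Big)dt\Big\}.$$

**The grid** Fix $\beta_0\in(d/2,\beta_*)$. Let $\mathcal G\subset[\beta_0,\beta_T]$ contain $\beta_T$, have at most $\ell^C$ points, and cut this interval into pieces of length $o(1/\ell)$. Condition (4.4) of [14] implies the last two properties.

The conditions printed in [14] for the left endpoint, namely $\beta_0=\beta_*-d/2$, $\beta_1>\beta_*$ and $\beta_1-\beta_0\to0$, contradict each other. We start the grid below $\beta_*$ because the oracle index, there as here, is smaller than $\beta$ when $L>1$.

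**The selection rule** For an even integrable function $m$ set

$$K_m(x)=\int m(\lambda)\cos(\lambda^\top x)\,d\nu,\qquad Y(m)=\frac1T\int_0^TK_m(X_t-x_0)\,dX_t^j.$$

Let $\hat\tau_\gamma$ be given by (3.1) with $\hat\rho$ in place of $\rho_b(x_0)$, and put

$$\hat k_\gamma(\lambda)=\frac1{1+\hat\tau_\gamma|\lambda|^{2\gamma}},\qquad\hat g_\gamma=Y(\hat k_\gamma),\qquad\hat\eta_\gamma=\frac{2\gamma-d}d\,\mathbb I_\gamma\,\hat\tau_\gamma^{\kappa(\gamma)}.$$

These are the estimators (5.5) and thresholds (5.6) of [14]. The random bandwidth is inserted into the version of the stochastic integral that is continuous in the bandwidth; see (B.9). Finally,

$$\hat\beta=\max\big\{\alpha\in\mathcal G:\ |\hat g_\gamma-\hat g_\alpha|\le\hat\eta_\gamma\text{ for all }\gamma\in\mathcal G,\ \gamma\le\alpha\big\},\qquad\tilde g_T=\hat g_{\hat\beta}.\tag{4.1}$$

**Theorem 2** *The estimator (4.1) satisfies*

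$$\limsup_{T\to\infty}\ \sup_{(\beta,L)\in\mathcal B_T}R_T^{\mathcal M}(\tilde g_T;\beta,L)\le1.$$

By Remark 1, this contains Theorem 2 of [14]. Together with Theorem 1(b) it gives $R_T^{\mathcal M}\to1$ for all $d$, $\sigma$ and $L'$.

## 5 Sharp adaptive estimation for Kolmogorov diffusions

Let $\sigma=\sigma_0\mathbf{Id}$. Under (P₀′) the field $b\rho_b$ is a gradient, so its Fourier transform is parallel to $\lambda$. Noise in the other directions can be removed without creating bias. We use a smooth version of the Helmholtz projection,

$$D(\lambda)=\frac{\mathbf{Id}+\lambda\lambda^\top}{1+|\lambda|^2}.$$

Define $g_T^\sharp\in\mathbb R^d$ by the rule (4.1), with the Euclidean norm, the thresholds $\hat\eta_\gamma/\sqrt d$, and the estimators $T^{-1}\int_0^TK_{\hat k_\gamma D}(X_t-x_0)\,dX_t$. Put

$$\Lambda=\min\{\sqrt d\,L,\ \sigma_0^2L'/2\},\qquad\psi^\sharp=d^{-1/2}\psi(\beta,\Lambda;b),$$

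$$R_T^\sharp(\hat g;\beta,L)=\sup_{b\in\mathcal K_T(\beta,L)}(\psi^\sharp)^{-2}\,\mathbf E_b|\hat g-(b\rho_b)(x_0)|^2.$$

**Theorem 3**

(a) *Both $\sup_{\mathcal B_T}R_T^\sharp(g_T^\sharp;\beta,L)$ and $\inf_{\hat g}\sup_{\mathcal B_T}R_T^\sharp(\hat g;\beta,L)$ tend to $1$.*

(b) *Fix $\beta\ge\beta_*$ and $L\in[L_*,L^*]$. Then $R_T^\sharp(g_T^\sharp;\beta,L)\to1$. If an estimator $\check g_T$ satisfies $\limsup R_T^\sharp(\check g_T;\beta,L)<1$, then there are $\beta'>\beta$ and $c>0$ such that, for large $T$,*

$$R_T^\sharp(\check g_T;\beta,L)\,R_T^\sharp(\check g_T;\beta',L)\ge T^c.$$

For $d=1$ and $L'\ge2L^*/\sigma_0^2$, the estimator and the constant are those of Theorem 3 in [14]. That theorem asserts that $\sqrt d\,\psi(\beta,L;b)$ is the exact normalisation of the vector risk in every dimension. However,

$$\psi^\sharp\le d^{-\kappa(\beta_*)}\psi(\beta,L;b),\tag{5.1}$$

so the assertion fails for $d\ge2$.

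## 6 Discussion and extensions

The results for a single coordinate can be summarised as follows.

| Class | Reversibility imposed | Uniform spectral gap | Normalised minimax risk |
|---|---|---|---|
| $\mathcal F_T$ | yes | no | tends to $\infty$ |
| $\mathcal M_T$ | no | yes | tends to $1$ |
| $\mathcal K_T$, $d=1$ | yes | yes | tends to $1$ |
| $\mathcal K_T$, $d\ge2$, $\sigma=\sigma_0\mathbf{Id}$ | yes | yes | $\limsup\le d^{-2\kappa(\beta_*)}<1$ |

The proof of Theorem 2 does not use (P₁). We do not determine the exact constant for a single coordinate on $\mathcal K_T$ when $d\ge2$. Like the three theorems of [14], our results concern $b\rho_b$. The subsequent division by a density estimator, outlined in Remark 2 of [14], is not treated here.

## Appendix A: Preliminaries

Polar coordinates and the Beta integral give, with $c_d$ depending only on $d$,

$$\int\frac{|\lambda|^{2\gamma y-d}}{(1+|\lambda|^{2\gamma})^2}\,d\nu=\frac{c_d}\gamma\,\Gamma(y)\Gamma(2-y),\qquad0<y<2.\tag{A.1}$$

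Taking $y=1+d/(2\gamma)$ shows that $\gamma\mathbb I_\gamma^2$ is bounded away from $0$ and $\infty$ for $\gamma\ge\beta_0$. Comparison with $y=d/(2\gamma)$ gives

$$\int\frac{d\nu}{(1+|\lambda|^{2\gamma})^2}=\frac{2\gamma-d}d\,\mathbb I_\gamma^2,\qquad\int\frac{d\nu}{1+|\lambda|^{2\gamma}}=\frac{2\gamma}d\,\mathbb I_\gamma^2.\tag{A.2}$$

We use the exponential inequality for a continuous local martingale $M$ with $M_0=0$ [13, Chap. IV]:

$$\mathbf P(|M_T|>x,\ \langle M\rangle_T\le y)\le2e^{-x^2/(2y)}.\tag{A.3}$$

For bounded $F$ put $J(F)=\int_0^\infty\|P_sF-\mu(F)\|_\mu\,ds$. Under (SG), $J(F)\le c_P\|F\|_\mu$.

**Lemma 1** *Under (SG), for bounded $F$ and $x>0$,*

$$\mathbf P_b\Big(\Big|\frac1T\int_0^TF(X_t)\,dt-\mu(F)\Big|>x\Big)\le2\exp\Big(-\frac{Tx^2}{8\|F\|_\mu J(F)+8c_Px\|F\|_\infty}\Big).$$

*Proof* Let $\mu(V)=0$ and $c_P\|V\|_\infty\le1/2$. By the Markov property, $u_t(z)=\mathbf E[\exp\int_0^tV(X_s)ds\mid X_0=z]$ satisfies $u_t=1+\int_0^tP_s(Vu_{t-s})\,ds$. Write $u_t=m_t+w_t$ with $m_t=\mu(u_t)$. Then

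$$m_t=1+\int_0^t\mu(Vw_s)\,ds,\qquad w_t=\int_0^t\big[m_{t-s}P_sV+(P_s-\mu)(Vw_{t-s})\big]ds.$$

Let $m_t^*$ and $w_t^*$ be the suprema of $m_s$ and $\|w_s\|_\mu$ over $s\le t$. Both are finite. The second identity and (SG) give $w_t^*\le J(V)m_t^*+w_t^*/2$. The first then gives $m_t^*\le1+2\|V\|_\mu J(V)\int_0^tm_s^*\,ds$. By Gronwall's lemma,

$$\mathbf E_b\exp\int_0^TV(X_t)\,dt\le\exp\big(2T\|V\|_\mu J(V)\big).$$

Apply Markov's inequality with $V=\pm\theta(F-\mu(F))$ and $\theta=x/(4\|F\|_\mu J(F)+4c_Px\|F\|_\infty)$. □

The next lemma improves the bound on $J(F)$ when $F$ is concentrated near the origin.

**Lemma 2** *Assume (SG) and $|b(x)|\le C(1+|x|)$. For bounded $F$ and $0<t\le1$,*

$$J(F)\le(t+Cc_Pt^{1/4})\|F\|_\mu+c_P\|F1_{\{|x|>t\}}\|_\mu.$$

*Proof* Start the process at any point $z$. Suppose that $|X_t|\le t$ and $\sup_{s\le t}|W_s|\le1$. Gronwall's lemma, run backwards from time $t$, gives $\sup_{s\le t}|X_s|\le C$. Hence $|z+\sigma W_t|\le Ct$. It follows that

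$$P_t1_{\{|x|\le t\}}(z)\le\mathbf P\big(\sup_{s\le t}|W_s|>1\big)+\mathbf P(|z+\sigma W_t|\le Ct)\le Ct+Ct^{d/2}\le C\sqrt t.$$

By Cauchy–Schwarz and invariance, $\|P_t(F1_{\{|x|\le t\}})\|_\mu\le Ct^{1/4}\|F\|_\mu$. Splitting the integral defining $J$ at $t$ gives $J(F)\le t\|F\|_\mu+c_P\|P_tF\|_\mu$. The claim follows because $P_t$ is a contraction. □

## Appendix B: Proofs

### B.1: Lower bound

All drifts in this section are smooth and equal $-c_1x$ outside a compact set. We use three standard facts about such drifts.

- They satisfy (P₀) and (P₁), and a smooth probability density $\rho$ with $\operatorname{div}(a\nabla\rho)=2\operatorname{div}(b\rho)$ is the invariant density.
- Put $q(x)=x^\top a^{-1}x$. If $C^{-1}\le\rho_be^{c_1q}\le C$, then (SG) holds with $c_P$ depending only on $C$, $c_1$ and $a$. Indeed, the Gaussian Poincaré inequality is stable under bounded changes of density [2, Sect. 4.2], and the identity $\frac d{dt}\operatorname{Var}_\mu(P_tF)=-\mu(|\sigma^\top\nabla P_tF|^2)$ does not require reversibility.
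- For two such drifts, with stationary laws $\mathbf P_0,\mathbf P_1$ on $[0,T]$ and $\Delta=\sigma^{-1}(b_1-b_0)$, Girsanov's theorem gives

$$\log\frac{d\mathbf P_1}{d\mathbf P_0}=\log\frac{\rho_1}{\rho_0}(X_0)+\int_0^T\Delta(X_t)^\top dW_t\pm\frac12\int_0^T|\Delta(X_t)|^2dt.\tag{B.1}$$

In (B.1) the sign is $+$ under $\mathbf P_1$ and $-$ under $\mathbf P_0$, and $W$ is the respective driving motion.

**Lemma 3** *For every $n$ there are smooth positive probability densities $\rho$ of arbitrarily small $H^n$-norm such that $b=a\nabla\rho/(2\rho)$ satisfies $|b(x)|\le c_1|x|$ and equals $-c_1x$ outside a compact set.*

*Proof* Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(s)=\varepsilon+(1-\varepsilon)\chi_0(s-R)$ and take $\rho(x)\propto\exp(-c_1\int_0^{q(x)}\chi)$. Then $b(x)=-c_1\chi(q(x))x$. As $R\to\infty$, dominated convergence shows that $\rho$ tends in $H^n$ to the Gaussian density proportional to $e^{-\varepsilon c_1q}$. The $H^n$-norm of that density tends to zero with $\varepsilon$. □

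*Proof (of Theorem 1(a))* Fix an integer $n\ge\beta_*+1$, and take $\rho_0$ from Lemma 3 with small norm. After adding a small test function of integral zero, we may assume that $g_0=(a\nabla\rho_0)^j(x_0)/2\ne0$. The drift $b_0=a\nabla\rho_0/(2\rho_0)$ still satisfies (P₂).

Take densities $\pi_i$ from Lemma 3 with $\|\pi_i\|_{H^n}\to0$, and put $\rho_i=(\rho_0+\pi_i)/2$. The drift $b_i=a\nabla\rho_i/(2\rho_i)$ is a pointwise convex combination of the drifts of $\rho_0$ and $\pi_i$. So $b_0$ and all $b_i$ with $i$ large lie in $\mathcal F_T(\beta_*,L_*)$.

Keep $T$ fixed and let $i\to\infty$. Then $b_i\to b_0$ locally uniformly, $\rho_i\to\rho_0/2$, and $g_i=(b_i^j\rho_i)(x_0)\to g_0/2$. By (B.1), $d\mathbf P_i/d\mathbf P_0\to1/2$ in $\mathbf P_0$-probability.

Let $S$ be the maximal mean squared error of an estimator $\hat g$ over $\mathcal F_T(\beta_*,L_*)$. Fatou's lemma gives $\mathbf E_0(\hat g-g_0/2)^2\le2S$, and so

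$$g_0^2/4\le2\mathbf E_0(\hat g-g_0)^2+2\mathbf E_0(\hat g-g_0/2)^2\le6S.$$

The number $g_0$ does not depend on $T$, whereas $\psi(\beta_*,L_*;b)\to0$ uniformly by (2.1). □

*Proof (of Theorem 1(b))* Fix $\beta\ge\beta_*$, $L\in[L_*,L^*]$ and $\theta\in(0,1)$. With $a_{\min}$ the smallest eigenvalue of $a$, put

$$w=\frac{ae_j}{a_{jj}},\qquad\Lambda=\min\Big\{\frac L{\max_k|w^k|},\ \frac{L'}2\sqrt{a_{jj}a_{\min}}\Big\}.$$

**(I) Construction of the hypotheses.** Let $f^*$ have Fourier transform $\mathbb I_\beta^{-1}(1+|\lambda|^{2\beta})^{-1}$. By (A.2),

$$[f^*]_\beta=1,\qquad\|f^*\|_2^2=\frac{2\beta-d}d,\qquad f^*(0)=\frac{2\beta}d\,\mathbb I_\beta.$$

The functions $\operatorname{div}(a\nabla u)$ with $u\in C_c^\infty$ are dense in $H^\beta$, because any $F$ orthogonal to them has $\lambda^\top a\lambda\,\phi_F=0$. Approximate a multiple $tf^*$ with $\sqrt\theta<t<1$. This yields $f=\operatorname{div}(a\nabla u)$ and $\vartheta<1$ such that

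$$[f]_\beta<1,\qquad\|f\|_2^2<\vartheta\,\frac{2\beta-d}d,\qquad f(0)>\sqrt\theta\,f^*(0).$$

Choose $\beta'>\beta/(1-\vartheta)$. Then take $\rho_0,b_0$ from Lemma 3, with $n\ge\beta'+1$ and sufficiently small norm. Compute $\tau_\beta$ and $\psi=\psi(\beta,\Lambda;b_0)$ at $b_0$, and put

$$h=(\tau_\beta/\Lambda^2)^{1/(2\beta)},\qquad u_T(x)=\Lambda h^{\beta+2-d/2}u\Big(\frac{x-x_0}h\Big),\qquad f_T=\operatorname{div}(a\nabla u_T).$$

By scaling, $[f_T]_\beta=\Lambda[f]_\beta$, $\|f_T\|_2^2=\tau_\beta\|f\|_2^2$ and $f_T(x_0)=\psi f(0)/f^*(0)$. Define $\rho_1$ and $b_1$ by

$$\rho_1=\rho_0+2w^\top\nabla u_T,\qquad b_1\rho_1=b_0\rho_0+wf_T.\tag{B.2}$$

Both perturbations have shrinking support and tend to zero uniformly. So $\rho_1$ is a positive probability density, and $b_1$ satisfies (P₂). Moreover $\operatorname{div}(a\nabla\rho_1)=2\operatorname{div}(b_1\rho_1)$, so $\rho_1$ is invariant. Both drifts satisfy (SG) with a constant independent of $T$.

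Since $|\lambda||w^\top\lambda|\le\lambda^\top a\lambda/\sqrt{a_{jj}a_{\min}}$, the choice of $\Lambda$ gives

$$[\rho_1-\rho_0]_{\beta+1}\le L'[f]_\beta,\qquad[w^kf_T]_\beta\le L[f]_\beta.$$

As $[f]_\beta<1$ and $\rho_0$ has small norm, both drifts lie in $\mathcal M_T(\beta,L)$. Also $b_0\in\mathcal M_T(\beta',L)$. If $d=1$, both satisfy (P₀′).

**(II) The likelihood ratio.** We have $b_1-b_0=(wf_T-b_0(\rho_1-\rho_0))/\rho_1$, where $\|\rho_1-\rho_0\|_2=O(h\|f_T\|_2)$. Since $|\sigma^{-1}w|^2=1/a_{jj}$,

$$\mathbf E_1\int_0^T|\Delta(X_t)|^2dt\sim\frac{T\|f_T\|_2^2}{a_{jj}\rho_0(x_0)}=\frac{d^2\|f\|_2^2}{\beta(2\beta-d)}\,\ell.$$

The coefficient of $\ell$ is less than $\vartheta d/\beta$. By (SG), the variance of the integral is at most $2c_P\|\Delta\|_\infty^2$ times its mean, and so is $o(\ell)$. The stochastic integral in (B.1) has variance $O(\ell)$. Therefore

$$\mathbf P_1\big(d\mathbf P_1/d\mathbf P_0\le T^{\vartheta d/(2\beta)}\big)\to1.$$

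**(III) Completion of the proof.** Write $g_i=(b_i^j\rho_i)(x_0)$, and fix $\theta_1$ with $\sqrt\theta<\theta_1<f(0)/f^*(0)$. Suppose that $\mathbf E_1|\hat g-g_1|^2\le\theta\psi^2(\beta,\Lambda;b_1)$, and note that $\psi(\beta,\Lambda;b_1)\sim\psi$.

By Markov's inequality, the event $A=\{|\hat g-g_1|\le\theta_1\psi\}$ has $\mathbf P_1$-probability bounded away from zero. Step (II) gives $\mathbf P_0(A)\ge cT^{-\vartheta d/(2\beta)}$. On $A$ we have $|\hat g-g_0|\ge c\psi$. Hence

$$\mathbf E_0|\hat g-g_0|^2\ge c\,\psi^2\,T^{-\vartheta d/(2\beta)}\ge T^{c'}\psi^2(\beta',L;b_0)\tag{B.3}$$

for some $c'>0$, because $(1-\vartheta)/\beta>1/\beta'$.

Thus $\liminf R_T^{\mathcal M}\ge\theta(\Lambda/L)^{d/\beta}$. Let $\theta\to1$ and $\beta\to\infty$. For $d=1$ the same argument applies to $\mathcal K_T$. □

### B.2: Upper bound

*Proof (of Theorem 2)* Let $b\in\mathcal M_T(\beta,L)$. Translate so that $x_0=0$, which preserves linear growth. Write $\rho=\rho_b$, $g=b^j\rho$ and $\psi=\psi(\beta,L;b)$. For $\gamma\in\mathcal G$ put

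$$k_\gamma=\frac1{1+\tau_\gamma|\lambda|^{2\gamma}},\qquad N_\gamma=\int k_\gamma^2\,d\nu,\qquad s_\gamma^2=\frac{a_{jj}\rho(0)N_\gamma}T,\qquad\eta_\gamma=s_\gamma\sqrt{\frac{d\ell}\gamma}.$$

By (A.2), $\int k_\gamma\,d\nu\le CN_\gamma$ and $\eta_\gamma=\frac{2\gamma-d}d\mathbb I_\gamma\tau_\gamma^{\kappa(\gamma)}$. Since $c/\ell\le\rho(0)\le C$,

$$\tau_\gamma\approx T^{-1},\qquad N_\gamma\approx Ts_\gamma^2\approx T^{d/(2\gamma)},\qquad T\psi^2\approx T^{d/(2\beta)}.\tag{B.4}$$

The number $H=T^{-1/(2\beta_T)}$ tends to zero faster than any power of $1/\ell$. We have $N_\gamma/T\le H$ and $|\nabla k_\gamma|\le2\gamma\tau_\gamma^{1/(2\gamma)}k_\gamma\preceq Hk_\gamma$.

**(I) The multipliers are ordered.** The derivative of $\log(\tau_\gamma|\lambda|^{2\gamma})$ in $\gamma$ is

$$2\log|\lambda|-\frac1\gamma-\frac2{2\gamma-d}.$$

It is positive for $|\lambda|>R$, where $R\ge1$ depends only on $\beta_0$ and $d$. For $|\lambda|\le R$ we have $1-k_\gamma\le\tau_\gamma R^{2\beta_T}\preceq1/T$. Hence, for $\gamma\le\gamma'$,

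$$k_{\gamma'}\le k_\gamma+T^{-2/3}1_{\{|\lambda|\le R\}}\le(1+T^{-1/2})k_\gamma,\qquad s_{\gamma'}\le2s_\gamma.\tag{B.5}$$

**(II) The oracle index and the bias.** Let $\gamma_\circ$ be the largest grid point not exceeding $\beta/(1+2\ell^{-1}\log L)$. Define $L_\circ$ by $\beta/\gamma_\circ=1+2\ell^{-1}\log L_\circ$.

If $\gamma_\circ<\beta_T$, the mesh condition gives $L_\circ\sim L$. If $\gamma_\circ=\beta_T$, then $L\le L_\circ\le1$ and $\beta\sim\beta_T\to\infty$. In both cases $L\le L_\circ\le C$ and $L_\circ^{d/(2\beta)}\sim L^{d/(2\beta)}$.

Put $h=\tau_{\gamma_\circ}^{1/(2\gamma_\circ)}$. From $\tau_{\gamma_\circ}\sim\tau_\beta$ and $\log\tau_{\gamma_\circ}\sim-\ell$ we get $h^{2\beta}\sim\tau_\beta/L_\circ^2$. Therefore

$$\eta_{\gamma_\circ}=\frac{2\gamma_\circ-d}d\,\mathbb I_{\gamma_\circ}\tau_{\gamma_\circ}^{1/2}h^{-d/2}\sim\Big(1-\frac d{2\beta}\Big)\psi.\tag{B.6}$$

By Cauchy–Schwarz,

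$$\int(1-k_{\gamma_\circ})|\phi_g|\,d\nu\le Lh^{\beta-d/2}\Big(\int\frac{|\lambda|^{4\gamma_\circ-2\beta}\,d\nu}{(1+|\lambda|^{2\gamma_\circ})^2}\Big)^{1/2}\sim L\Big(\frac{\tau_\beta}{L_\circ^2}\Big)^{\kappa(\beta)}\mathbb I_\beta\le\frac d{2\beta}\,\psi.$$

Both equivalences are uniform by (A.1), since $\gamma_\circ/\beta\to1$ and the relevant values of $y$ stay in a compact subset of $(0,2)$.

Finally, $T^{-2/3}\int_{|\lambda|\le R}|\phi_g|\,d\nu\le C\ell T^{-2/3}=o(\psi)$. So (B.5) extends the bias bound to all smaller indices:

$$B:=\max_{\gamma\le\gamma_\circ}\int(1-k_\gamma)|\phi_g|\,d\nu\le\Big(\frac d{2\beta}+o(1)\Big)\psi\le\psi.\tag{B.7}$$

**(III) Deterministic multipliers.** For deterministic $m$, stationarity and Plancherel's theorem give $\mathbf E_bY(m)=\int m\phi_g\,d\nu$. Put $Z(m)=Y(m)-\mathbf E_bY(m)$.

**Lemma 4** *Let $m\in C^1$ be even, with $|m|\le(1+T^{-1/2})k_\gamma$ and $|\nabla m|\preceq Hk_\gamma$. There is an event $\Omega_m$ of overwhelming probability such that, for all $x>0$,*

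$$\mathbf P_b\big(|Z(m)|>(1+x)s_\gamma,\ \Omega_m\big)\le2\exp\big(-(1-2/\ell)\,x^2/2\big).$$

*Proof* Write $K=K_m$ and $N=N_\gamma$. Plancherel's theorem and the bound $(1+|x|)|K(x)|\le\int(|m|+|\nabla m|)\,d\nu$ give

$$\|K\|_2^2\le(1+\ell^{-2})N,\qquad\big\||x|K\big\|_2^2\preceq HN,\qquad\sup_x(1+|x|)|K(x)|\preceq N.\tag{B.8}$$

The variable $Z(m)$ is the sum of the centred time average of $Kb^j$ and the martingale term $T^{-1}\int_0^TK(X_t)\,d(\sigma W)_t^j$.

For $F=Kb^j$, linear growth and (2.1) give $\|F\|_\infty\preceq N$ and $\|F\|_\mu^2\preceq N$. With $t=H^{1/4}$,

$$\|F1_{\{|x|>t\}}\|_\mu\le Ct^{-1}\big\||x|K\big\|_2\preceq H^{1/4}N^{1/2}.$$

So $J(F)\preceq H^{1/16}N^{1/2}$ by Lemma 2. In Lemma 1 with deviation $s_\gamma$, the exponent has size $\succeq H^{-1/16}$. The centred time average is therefore at most $s_\gamma$ in absolute value, with overwhelming probability.

For $F=K^2$, the Lipschitz bound in (2.1) gives

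$$\mu(F)\le\rho(0)\|K\|_2^2+C\|K\|_2\big\||x|K\big\|_2\le(1+1/\ell)\rho(0)N.$$

Also $\|F\|_\infty\preceq N^2$ and $\|F\|_\mu J(F)\le\ell\mu(K^4)\preceq N^3$. In Lemma 1 with deviation $\rho(0)N/\ell$, the exponent has size $\succeq T/N\ge1/H$. So the quadratic variation of the martingale term is at most $(1+2/\ell)s_\gamma^2$, with overwhelming probability.

Let $\Omega_m$ be the intersection of these two events, and apply (A.3). □

**(IV) The random bandwidth.** Put $r=\hat\rho/\rho(0)$, so that $\hat\tau_\gamma=r\tau_\gamma$. Before truncation, the pilot estimator has bias $O(h_T)$ by (2.1). Its kernel $F=h_T^{-d}Q(\cdot/h_T)$ satisfies $\|F\|_\infty+\|F\|_\mu^2\le C\sqrt T$. Truncation at $\rho_T^*\le\rho(0)$ does not increase the error. Lemma 1 with deviation $T^{-1/8}$ thus shows that, with overwhelming probability,

$$|r-1|\le T^{-\varepsilon},\qquad\varepsilon=\tfrac12\min\{1/8,\ \alpha_0/d\}.$$

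Let $n_0=\lceil4/\varepsilon\rceil$. We first need a crude bound that also covers random multipliers. By the stochastic Fubini theorem,

$$Y(m)=\frac1T\int_0^T(K_mb^j)(X_t)\,dt+\int m\,\Phi\,d\nu,\qquad\Phi(\lambda)=\frac1T\int_0^T\cos(\lambda^\top X_t)\,d(\sigma W)_t^j.\tag{B.9}$$

The right side is pathwise linear in $m$ and provides the version that is continuous in the bandwidth. Whenever $|m|+|\nabla m|\le T^2(1+|\lambda|)^{-2\beta_0}$, it gives

$$|Y(m)|\le\Xi:=CT^2\int(1+|\lambda|)^{-2\beta_0}(1+|\Phi(\lambda)|)\,d\nu.$$

This applies to $m=\hat k_\gamma(1-k_\gamma)^n$ for $0\le n\le n_0$, because $1/T\preceq\hat\tau_\gamma\le1$ on the whole sample space. By (A.3) and Minkowski's inequality, $(\mathbf E_b\Xi^p)^{1/p}\le C_pT^2$ for every $p\ge1$.

By (B.5), Lemma 4 applies to the multipliers

$$k_\gamma(1-k_\gamma)^n\quad(0\le n<n_0),\qquad k_\gamma-k_{\gamma'}\quad(\gamma<\gamma').$$

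There are at most $\ell^C$ of them. Let $\Omega$ be the event on which $|r-1|\le T^{-\varepsilon}$, $\Xi\le T^3$, and, for each of these multipliers, $\Omega_m$ holds and $|Z(m)|\le\ell s_\gamma$. It has overwhelming probability. Since $|\tilde g_T|\le\Xi$ and $|g(0)|\le C\ell$, Cauchy–Schwarz shows that $\Omega^c$ contributes $o(\psi^2)$ to the risk.

Iterating the identity $\hat k_\gamma=k_\gamma+(1-r)(1-k_\gamma)\hat k_\gamma$ gives

$$\hat k_\gamma=\sum_{n=0}^{n_0-1}(1-r)^nk_\gamma(1-k_\gamma)^n+(1-r)^{n_0}\hat k_\gamma(1-k_\gamma)^{n_0}.$$

Let $\gamma\le\gamma_\circ$. For $n\ge1$, (B.5)–(B.7) give $|\mathbf E_bY(k_\gamma(1-k_\gamma)^n)|\le B\le\ell s_\gamma$. So on $\Omega$,

$$|\hat g_\gamma-Y(k_\gamma)|\le2n_0T^{-\varepsilon}\ell s_\gamma+T^{-1}\le s_\gamma.$$

Also $\hat\eta_\gamma=r^{\kappa(\gamma)}\eta_\gamma$. We conclude that on $\Omega$, for all $\gamma\le\gamma_\circ$,

$$|\hat g_\gamma-g(0)-Z(k_\gamma)|\le B+s_\gamma,\qquad|\hat\eta_\gamma-\eta_\gamma|\le s_\gamma.\tag{B.10}$$

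**(V) The selection rule.** Call a grid point $\gamma\le\gamma_\circ$ *quiet* if $s_\gamma\le\ell^{-1/4}\psi$. By (B.6), $\gamma_\circ$ is quiet. We work on $\Omega$.

*Case 1: $\min(\hat\beta,\gamma_\circ)$ is quiet.* By (4.1), $\tilde g_T$ differs from $\hat g_{\min(\hat\beta,\gamma_\circ)}$ by at most $\hat\eta_{\gamma_\circ}$. So (B.6), (B.7) and (B.10) give

$$|\tilde g_T-g(0)|\le\eta_{\gamma_\circ}+B+2\ell^{-1/4}\psi+Z^*\le(1+o(1))\psi+Z^*,\qquad Z^*=\max_{\gamma\text{ quiet}}|Z(k_\gamma)|.$$

On $\Omega$ we have $Z^*\le\ell\psi$. Lemma 4 with $x=\ell^{1/8}$ gives

$$\mathbf P_b(Z^*>2\ell^{-1/8}\psi,\ \Omega)\preceq e^{-\ell^{1/4}/3}.$$

Hence $\mathbf E_b[(Z^*)^21_\Omega]=o(\psi^2)$, and this case contributes at most $(1+o(1))\psi^2$.

*Case 2: $\hat\beta=\alpha$, where $\alpha<\gamma_\circ$ is not quiet.* By (B.10), the squared error is at most $(2\ell s_\alpha)^2\preceq T^{-1+d/(2\alpha)}$.

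The next grid point $\alpha'\le\gamma_\circ$ was rejected by (4.1). So $|\hat g_\gamma-\hat g_{\alpha'}|>\hat\eta_\gamma$ for some $\gamma\le\alpha$. Now $B\le\psi<\ell^{1/4}s_\alpha\le2\ell^{1/4}s_\gamma$, and (B.10) yields

$$|Z(k_\gamma-k_{\alpha'})|>\eta_\gamma-2B-4s_\gamma\ge\big(1+\sqrt{d\ell/\alpha}-5\ell^{1/4}\big)s_\gamma.$$

For given $\alpha$ and $\gamma$, Lemma 4 bounds the probability that this happens on $\Omega$ by $2T^{-d/(2\alpha)}e^{C\ell^{3/4}}$. Summing over $\alpha$ and $\gamma$, the contribution of this case is $\preceq T^{-1}e^{C\ell^{3/4}}$. That is $o(\psi^2)$, because $\psi^2\succeq T^{-1}e^{d\ell/(2\beta_T)}$ by (B.4). □

### B.3: Kolmogorov diffusions

*Proof (of Theorem 3)* Let $\Lambda$ be as in Sect. 5. Both bounds use that the spherical mean of $\lambda\lambda^\top/|\lambda|^2$ is $\mathbf{Id}/d$.

**(I) Upper bound.** We follow B.2 with $g=b\rho_b$ and $Y(m)=T^{-1}\int_0^TK_{mD}(X_t)\,dX_t$. We replace $L,\psi,s_\gamma,\eta_\gamma$ by $\Lambda,\psi^\sharp,s_\gamma/\sqrt d,\eta_\gamma/\sqrt d$. Only (B.7) and Lemma 4 need to be checked.

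By (P₀′), $\phi_g$ is parallel to $\lambda$ and $\int|\lambda|^{2\beta}|\phi_g|^2d\nu\le\Lambda^2$. Thus $D\phi_g=\phi_g$, and the formula for $\mathbf E_bY(m)$ is unchanged. For a unit vector $e$ we have $|e^\top\phi_g|=|\phi_g||e^\top\lambda|/|\lambda|$, so Cauchy–Schwarz gains the factor $d^{-1/2}$. This proves (B.7) for

$$B=\max_{\gamma\le\gamma_\circ}\sup_{|e|=1}\int(1-k_\gamma)|e^\top\phi_g|\,d\nu.$$

If $d=1$, then $D=1$ and Lemma 4 is unchanged. Let $d\ge2$. Then

$$|De|^2\le\frac{(e^\top\lambda)^2}{|\lambda|^2}+\frac1{1+|\lambda|^2},\qquad|\nabla D|^2\le\frac C{1+|\lambda|^2}.$$

Splitting at $|\lambda|=N_\gamma^{1/(2d)}$ gives

$$\int\frac{k_\gamma^2\,d\nu}{1+|\lambda|^2}\le CN_\gamma^{1/2}+N_\gamma^{1-1/d}\preceq HN_\gamma.$$

So the vector kernel $K=K_{mDe}$ satisfies (B.8) with $N=N_\gamma/d$. The proof of Lemma 4, with $F=K^\top b$ and $F=|K|^2$, therefore applies to $e^\top Z(m)$.

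Take a union bound over a $1/\ell$-net of the unit sphere. This gives Lemma 4 for $|Z(m)|$ and $1<x\le\ell-1$, with $x-1$ in place of $x$ on the right and an additional factor $(3\ell)^d$. Neither change affects steps (IV) and (V). Hence $\limsup\sup_{\mathcal B_T}R_T^\sharp(g_T^\sharp;\beta,L)\le1$.

**(II) Lower bound.** We follow the proof of Theorem 1(b) with the present $\Lambda$. Averaging over rotations, we may take $u$ radial. Replace (B.2) by

$$\rho_1=\rho_0+2\sum_{k=1}^d\partial_ku_T,\qquad b_1=\frac{\sigma_0^2\nabla\rho_1}{2\rho_1},$$

so that (P₀′) holds. The field $U=b_1\rho_1-b_0\rho_0$ has Fourier transform $\lambda(\sum_k\lambda_k)|\lambda|^{-2}\phi_{f_T}$. Spherical averaging and symmetry in the coordinates give

$$\|U\|_2=\|f_T\|_2,\qquad|U(x_0)|=\frac{f_T(x_0)}{\sqrt d},$$

$$[U^k]_\beta=\frac{[f_T]_\beta}{\sqrt d}\le L[f]_\beta,\qquad[\rho_1-\rho_0]_{\beta+1}=\frac{2[f_T]_\beta}{\sigma_0^2}\le L'[f]_\beta.$$

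So the hypotheses lie in $\mathcal K_T(\beta,L)$, the likelihood ratio bound is unchanged, and the separation is divided by $\sqrt d$. As in (B.3), for large $T$,

$$R_T^\sharp(\hat g;\beta,L)\le\theta\quad\Longrightarrow\quad R_T^\sharp(\hat g;\beta',L)\ge T^{c'}.$$

Together with (I), this proves (a) and the first assertion of (b).

For the last assertion, repeat the construction with $\epsilon f$, $\epsilon^2\theta$ and $\epsilon^2\vartheta$, where $0<\epsilon<1$. Both hypotheses lie in $\mathcal K_T(\beta,L)$. The first inequality of (B.3) then shows that every estimator has $R_T^\sharp(\hat g;\beta,L)\ge c_\epsilon T^{-\epsilon^2}$. Choose $\epsilon^2<c'$ and multiply the two bounds. □
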